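# On the Minimax Regret of Bandit L♮-Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

L♮-convex functions extend submodular set functions from the hypercube to the grid $\{0,\dots,N\}^n$. When such losses are minimized online for $T$ rounds from one function value per round, the known bounds on the long-horizon regret range from $n\sqrt T$ to $n^{3/2}\sqrt T$ and do not identify the role of the width $N$. We show that, up to logarithmic factors, the minimax regret against adaptive adversaries is

$$\min\Big\{T,\ \ n^{1/2}T^{3/4},\ \ (n^2N)^{1/3}T^{2/3},\ \ n^{7/6}N^{2/3}\sqrt T,\ \ n^{3/2}\sqrt T\Big\}$$

for all $n$, $N$ and $T$. At long horizons the regret grows as $N^{2/3}$ until $N=\sqrt n$. From that width on, the problem is as hard as general bandit convex optimization, even against an oblivious adversary. The main upper bound shares a feature with zeroth-order tuning of language models: the cost of a Gaussian perturbation is governed by an effective rank of the Hessian. The lower bound hides a fixed comparator behind a moving target while preserving L♮-convexity.

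## 1 Introduction

Many repeated decisions are vectors of integers, such as stock levels or staffing plans. L♮-convexity is a standard model for their costs [16]. It contains submodular minimization as the case $N=1$, and it makes offline minimization tractable.

Often the cost changes over time and can be measured only at the decision taken. Hazan and Kale [10] introduced this bandit problem for submodular functions, and Yokoyama et al. [21] extended it to L♮-convex functions. These losses have convex extensions, so general convex bandit algorithms apply. It has remained unclear how much the discrete structure adds.

Our approach has a parallel in the analysis of zeroth-order federated tuning by Ling et al. [14], which builds on Malladi et al. [15]. There the second-order cost of a random perturbation is charged to the trace of the Hessian, which is assumed to be small. We make no such assumption. We split the coordinates into blocks and fit a Gaussian to each block, so that the trace is controlled by construction. This lets us address three questions.

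**(Q1)** Can L♮-convexity reduce the regret below the rate for general convex losses? **(Q2)** What is the optimal dependence on dimension, width and horizon? **(Q3)** At what width does the advantage end?

We make three contributions.

- We prove a regret bound of $\tilde O(n^{7/6}N^{2/3}\sqrt T)$. We also give a simple efficient algorithm for shorter horizons.
- We construct one family of adversaries that matches the upper bounds in every regime, up to logarithmic factors.
- We locate the threshold $N=\sqrt n$, beyond which L♮-convexity gives no polynomial advantage at long horizons.

## 2 Preliminaries

### 2.1 Background and Related Works

**Discrete Convex Bandits.** For $N=1$, Hazan and Kale [10] proved regret $O(nT^{2/3})$. For a fixed submodular function with noisy values, Ito [11] proved optimization error $O(n^{3/2}/\sqrt T)$ and a lower bound of $\Omega(n/\sqrt T)$. Farzin et al. [7] studied dynamic regret. For general $N$, Yokoyama et al. [21] obtained a tight bound with full information, and a bandit bound of order $T^{2/3}$ with polynomial factors in $n$ and $N$. We know of no published lower bound for this class above the order $n\sqrt T$ of linear bandits [4].

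**Bandit Convex Optimization.** One-point gradient estimates were introduced to this problem by Flaxman et al. [8], among others. Gaussian exploration whose precision follows the Hessian appears in [9, 12]. Bakhtiari et al. [2] recently proved regret $\tilde O(n^{3/2}\sqrt T)$ for adversarial convex losses. The best lower bound they report is $\Omega(n^{4/3}\sqrt T)$, due to Rajaraman and Han [17], for general convex losses.

**Borrowed Techniques.** Our upper bound uses the Bayesian information method [3, 19] with an additional Bregman potential, as in [13]. The Gaussian we fit solves a standard variational problem. The lower bound draws on random-walk adversaries [5] and on the hiding of a random set inside a submodular function [20]. It also decomposes a posterior into well-concentrated pieces, in the spirit of [6], by a convex-envelope argument as in [1]. A similar trace term appears in [14, 15], but we use none of their theorems.

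### 2.2 Problem Formulation

**L♮-Convexity.** A function $f:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ is L♮-convex if, for all $x,y$,

$$f(x)+f(y)\ge f\big(\lceil (x+y)/2\rceil\big)+f\big(\lfloor (x+y)/2\rfloor\big).$$

A function on a box is set to $+\infty$ outside it.

**The Bandit Game.** In round $t$ the adversary chooses a loss $f_t$ on $\mathcal X=\{0,\dots,N\}^n$. The learner chooses $x_t\in\mathcal X$ and observes only $f_t(x_t)$. Both may randomize. An *adaptive* adversary may use the earlier actions, and an *oblivious* one may not. The minimax regret is

$$\mathcal R(n,N,T)=\inf_{\text{learner}}\ \sup_{\text{adaptive adversary}}\ \max_{s\in\mathcal X}\ \mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(s)\big).$$

Throughout, $L=\log(2nT)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.3 Lemmas and Assumptions

**Assumption 1. (Bounded L♮-Convex Losses)** Every $f_t:\mathcal X\to[0,1]$ is L♮-convex.

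We use two known results.

**Lemma 2.1. (Discrete Convex Analysis [16, Chapter 7])**

1. If $f$ is L♮-convex on a box, its extension $F(x)=\int_0^1f(\lfloor x+\theta\mathbf 1\rfloor)\,d\theta$ is convex. For every integer $q\ge1$, the map $x\mapsto F(x/q)$ is L♮-convex on integer points.
2. On a unit cube, L♮-convexity is equivalent to submodularity.
3. Convex functions of one coordinate, or of a difference of two coordinates, are L♮-convex. This includes indicators of intervals. The class is closed under nonnegative combinations and under minimizing out variables of bounded range.

**Lemma 2.2. (Convex Bandits [2])** Consider adaptively chosen convex losses with values in $[0,1]$ on a convex body in $\mathbb R^n$. Suppose the observation noise $\xi$ conditionally satisfies $\mathbb E\xi=0$ and $\mathbb Ee^{\xi^2}\le2$. Then some learner has expected regret at most $(CL)^Cn^{3/2}\sqrt T$.

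Random rounding gives such an observation of $F$. Hence $\mathcal R\le(CL)^Cn^{3/2}\sqrt T$ for every $N$.

The next lemma is our main analytic tool. Call a set function $\varphi$ on a ground set $B$ *balanced* if $\varphi(\emptyset)=\varphi(B)=0$. Write $x_\theta=\{i:x_i>\theta\}$. The Lovász extension $\hat\varphi(x)=\int_{\mathbb R}\varphi(x_\theta)\,d\theta$ is positively homogeneous and invariant under shifts along $\mathbf 1$. If $\varphi$ is submodular, then $\hat\varphi$ is convex and $\langle\nabla\hat\varphi(x),x'\rangle\le\hat\varphi(x')$ for all $x'$.

**Lemma 2.3. (Trace-Controlled Smoothing)** Let $|B|=k\le n\le T$, $m\in[0,1]^B$ and $0<\beta\le T$. Let $\varphi$ be balanced and submodular with $|\varphi|\le1$. There is a covariance $0\prec\Sigma\preceq I$ with $\Sigma\mathbf 1=\mathbf 1$ such that the following hold for $Z\sim\mathcal N(0,\Sigma)$, $X=m+Z$ and $y=\mathbb E\nabla\hat\varphi(X)$.

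(a) $\ \hat\varphi(m)\le\mathbb E\hat\varphi(X)\le\langle y,m\rangle+k/\beta\le\hat\varphi(m)+k/\beta$.

(b) Let $\psi$ be balanced and submodular with $|\psi|\le1$, and put $d=\psi-\varphi$. For every $S\subseteq B$,

$$\psi(S)\ge\big\langle y+\mathbb E[\hat d(X)Z],\mathbf 1_S\big\rangle-CL\beta\sqrt k\ \mathbb E\!\int d(X_\theta)^2d\theta-CT^{-2}.$$

If $H$ is the Hessian of the smoothed function, the gap $\mathbb E\hat\varphi(X)-\langle y,m\rangle$ equals $\beta^{-1}$ times the effective rank $\operatorname{tr}\big(\beta H(I+\beta H)^{-1}\big)$. Part (b) says that this single Gaussian controls every other submodular function on every set.

## 3 Main Results

### 3.1 Regret Upper Bounds

**Theorem 3.1. (Short Horizons)** An algorithm with $O(n)$ arithmetic and sampling operations per round has regret at most

$$5\min\big\{n^{1/2}T^{3/4},\ (n^2N)^{1/3}T^{2/3}\big\}.$$

**Theorem 3.2. (Long Horizons)** If $N\le\sqrt n$, then

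$$\mathcal R(n,N,T)\le CL^2\,n^{7/6}N^{2/3}\sqrt T.$$

Up to logarithms, this improves on Lemma 2.2 by the factor $(n/N^2)^{1/3}$, which answers **Q1**.

### 3.2 Regret Lower Bounds

**Theorem 3.3. (A Two-Parameter Lower Bound)** There is an absolute constant $C_0$ such that, for all integers $k\ge1$ and $m\ge2$ with $C_0kL\le N$ and $C_0k^2m^3L^3\le n$,

$$\mathcal R(n,N,T)\ge c\min\Big\{nk\sqrt{mT/L},\ \frac{T}{kmL}\Big\}.$$

For $m=2$ the adversary can be taken oblivious.

Optimizing $k$ and $m$ answers **Q2**.

**Corollary 3.4. (Minimax Regret)** Let $\mathcal B(n,N,T)$ be the five-term minimum in the abstract. For all $n,N,T\ge1$,

$$(CL)^{-C}\,\mathcal B\le\mathcal R\le(CL)^{C}\,\mathcal B.$$

If $N\ge\min\{\sqrt n,(T/n^2)^{1/4}\}$, the same bounds hold for oblivious adversaries.

### 3.3 Implications

With $\bar N=\min\{N,\sqrt n\}$, the problem has four regimes.

| Horizon | Minimax regret, up to logarithms |
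|---|---|
| $T\le n^2$ | $T$ |
| $n^2\le T\le n^2\bar N^4$ | $n^{1/2}T^{3/4}$ |
| $n^2\bar N^4\le T\le n^3\bar N^2$ | $(n^2\bar N)^{1/3}T^{2/3}$ |
| $T\ge n^3\bar N^2$ | $n^{7/6}\bar N^{2/3}\sqrt T$ |

Learning begins at $T\approx n^2$ for every width. The efficient algorithm of Theorem 3.1 is nearly optimal until $T=n^3\bar N^2$.

For $N=n^\alpha$, the long-horizon exponent of $n$ is $\min\{7/6+2\alpha/3,\ 3/2\}$. This answers **Q3**. The hard instances remain hard when their convex extensions can be queried at real points (Appendix D). So the rate of Lemma 2.2 is already attained within the L♮-convex subclass.

## 4 Proof Outline

### 4.1 Proof of Theorem 3.2

By duality we may assume a prior on the comparator. We work in the unit cube containing its posterior mean, sort the coordinates by fractional part, and cut them into blocks of size at most $b$. Applying Lemma 2.3 to each block leaves two errors.

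The first is quadratic in the unknown part of the loss, and the comparator's entropy pays for it. Together with the trace term, it contributes $n\sqrt{NT}\,b^{1/4}$.

The second is linear and is driven by the movement of the posterior mean. A block whose fractional parts nearly coincide is rarely explored. We compensate with a periodic potential whose curvature is large at such near-ties. This contributes $nN\sqrt{nT/b}$. The two terms balance at $b=(nN)^{2/3}$.

### 4.2 Proof of Theorem 3.3

Each coordinate follows a random walk with steps of $1/m$ grid units, and it travels about $k$ units in total. The comparator is the rounded endpoint. The learner sees a loss that rewards knowing the current steps. When it learns something about a step, the adversary advances that walk.

The true loss also lets coordinates with the same future displacement shift together at a small price. This makes the endpoint good in every round. A query chosen without knowledge of the future is very unlikely to benefit from these shifts, so it reveals nothing about them.

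## 5 Conclusion

We have determined the minimax regret of bandit L♮-convex minimization on a grid, in all three parameters and up to logarithmic factors. Theorem 3.2 does not supply a polynomial-time algorithm, and it concerns expected regret against a fixed comparator. On narrow grids our matching lower bound needs an adaptive adversary. The oblivious rate in that range remains open.

## References

1. R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
2. A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
3. S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
4. V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
5. O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
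6. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.
7. A. A. Farzin, P. Braun and I. Shames. Bandit online submodular minimisation using zeroth-order oracles. arXiv:2611.22130, 2026.
8. A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.
9. H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506, 2024.
10. E. Hazan and S. Kale. Online submodular minimization. *JMLR*, 2012.
11. S. Ito. Submodular function minimization with noisy evaluation oracle. NeurIPS, 2019.
12. T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
13. T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
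14. Z. Ling, D. Chen, L. Yao, Y. Li and Y. Shen. On the convergence of zeroth-order federated tuning for large language models. KDD, 2024.
15. S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.
16. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
17. Rajaraman and Han. Preprint on lower bounds for stochastic convex bandits, 2026, as reported in [2].
18. D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.
19. D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
20. Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.
21. K. Yokoyama, S. Ito, T. Matsuoka, K. Kimura and M. Yokoo. Online L♮-convex minimization. ECML PKDD, 2024.

# Appendix

Appendix A proves Lemma 2.3. Appendices B, C and D prove the three theorems, and Appendix E proves the corollary. Auxiliary notation is local to each appendix.

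## A Full Proof of Lemma 2.3

Put $\ell=10\sqrt L$. For a balanced $d$, let $H_d$ be the Hessian of $m\mapsto\mathbb E\hat d(m+Z)$.

### A.1 The Covariance

Choose $\Sigma\succ0$ to minimize

$$\beta\,\mathbb E\hat\varphi(X)+\tfrac12\operatorname{tr}\Sigma-\tfrac12\log\det\Sigma.$$

The first term is at least $\beta\hat\varphi(m)$, so a minimizer exists. By the heat equation, stationarity gives

$$P:=\Sigma^{-1}=I+\Lambda,\qquad\Lambda:=\beta H_\varphi\succeq0,\qquad\Lambda\mathbf 1=0.$$

Homogeneity and Gaussian integration by parts give

$$\mathbb E\hat\varphi(X)=\mathbb E\langle\nabla\hat\varphi(X),X\rangle=\langle y,m\rangle+\operatorname{tr}(\Lambda\Sigma)/\beta.$$

Since $\operatorname{tr}(\Lambda\Sigma)\le k$, part (a) follows.

For $j\ne i$, the derivative $\partial_i\hat\varphi(x)$ is a step function of $x_j$. By submodularity it drops by an amount in $[0,4]$ at $x_j=x_i$. Hence $\Lambda$ is a graph Laplacian. Its weight $a_{ij}\ge0$ is at most $4\beta$ times the density of $X_i-X_j$ at zero.

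Let $R_{ij}=\operatorname{Var}(X_i-X_j)$, so that $\sum_{i<j}a_{ij}R_{ij}=\operatorname{tr}(\Lambda\Sigma)\le k$. If $(m_i-m_j)^2>\ell^2R_{ij}$, the density bound and $|m_i-m_j|\le1$ give $a_{ij}(m_i-m_j)^2\le2\beta\ell e^{-\ell^2/2}$. Summing over both kinds of pair,

$$\sum_{i<j}a_{ij}\,\mathbb E(X_i-X_j)^2\le Ck\ell^2.\tag{1}$$

### A.2 Weighted Subgradients

Assume $S\neq\emptyset$, since otherwise (b) is trivial. Write $\|u\|_P^2=u^\top Pu$ and define

$$s=\mathbf 1_S,\qquad Q=\int d(X_\theta)^2d\theta,\qquad\varepsilon^2=\mathbb EQ+T^{-6},$$

$$E=\beta\big(\mathbb E\hat d(X)^2\big)^{1/2},\qquad r=\beta\,\mathbb E\nabla\hat d(X),\qquad\Gamma=\beta H_d.$$

Integration by parts gives $\Sigma r=\beta\mathbb E[\hat d(X)Z]$ and $\Gamma=\beta\mathbb E[\hat d(X)(PZZ^\top P-P)]$. By Cauchy–Schwarz,

$$|\langle r,u\rangle|\le E\|u\|_P,\qquad|u^\top\Gamma u'|\le\sqrt2E\|u\|_P\|u'\|_P.\tag{2}$$

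For $\|u\|_P\le1/\ell$, let $w=1+\langle Pu,Z\rangle$. Then $\mathbb Ew=1$ and $\mathbb Ew_-\le e^{-\ell^2/2}$. Also

$$0\le\psi(S)-\langle\nabla\hat\psi(X),s\rangle\le\psi(S)+\psi(B\setminus S)\le2.$$

Multiplying the middle expression by $w$ and taking expectations gives

$$\beta\psi(S)\ge\beta\langle y,s\rangle+\langle r+(\Lambda+\Gamma)u,s\rangle-2\beta e^{-\ell^2/2}.\tag{3}$$

Let $D=\max_iX_i-\min_iX_i\le1+2\|Z\|_\infty$. Then $Q\le4D$ and $\hat d(X)^2\le DQ$. The events $\|Z\|_\infty>\ell$ and $|w|>2$ each have probability at most $2ke^{-\ell^2/2}$. Applying Cauchy–Schwarz on these events yields

$$E^2\le C\ell\beta^2\varepsilon^2,\qquad\mathbb E[w^2Q]\le C\varepsilon^2.\tag{4}$$

By (3), it suffices to find $u$ with $\|u\|_P\le1/\ell$ and

$$\langle r+(\Lambda+\Gamma)u,s\rangle\ge\langle\Sigma r,s\rangle-C\ell^2\sqrt k\,\beta^2\varepsilon^2.\tag{5}$$

### A.3 The Case $E\le1/(4\ell)$

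By (2), $P+\Gamma\succeq P/2$. Take $u=-(P+\Gamma)^{-1}r$. Then $\|u\|_P\le2E\le1/\ell$, and

$$r+(\Lambda+\Gamma)u=-u=\Sigma r+\Sigma\Gamma u.$$

Since $\|\Sigma s\|_P\le\sqrt k$, (2) gives $|\langle\Sigma\Gamma u,s\rangle|\le3\sqrt kE^2$. With (4), this proves (5).

### A.4 The Case $E>1/(4\ell)$

Put $q=s^\top Ps\ge|S|$ and $u=s/(\ell\sqrt q)$. Then

$$\langle\Lambda u,s\rangle\ge(\sqrt q-\sqrt k)/\ell,\qquad\langle r+\Gamma u,s\rangle=\beta\,\mathbb E[w\langle\nabla\hat d(X),s\rangle].\tag{6}$$

We bound the last expectation by moving only the coordinates near each threshold. Let $\chi(t)=(1-|t|)_+$ and $\tau=\ell\sqrt{k/q}$. Define the Lipschitz vector fields

$$v^\theta_i(x)=s_i\,\chi\big((x_i-\theta)/\tau\big),\qquad U(x)=\int d(x_\theta)v^\theta(x)\,d\theta.$$

Because $\chi(0)=1$, almost everywhere

$$\operatorname{div}U=\langle\nabla\hat d,s\rangle+\int d(x_\theta)\operatorname{div}v^\theta\,d\theta.$$

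Write $\delta(v)=\langle v,PZ\rangle-\operatorname{div}v$. Integration by parts applied to $wU$ gives

$$\mathbb E[w\langle\nabla\hat d,s\rangle]=\mathbb E\int d(X_\theta)\big(w\,\delta(v^\theta)-\langle Pu,v^\theta\rangle\big)d\theta.\tag{7}$$

The Gaussian divergence identity [18, Section 1.3] states that $\mathbb E\delta(v)^2=\mathbb E\|v\|_P^2+\mathbb E\operatorname{tr}\big((\nabla v)^2\big)$. Here $\nabla v^\theta$ is diagonal, so the trace is nonnegative. Its integral over $\theta$ is at most $2k/\tau$.

Now expand $\int\|v^\theta\|_P^2\,d\theta$ using $P=I+\Lambda$. The identity matrix and the edges leaving $S$ contribute at most $\tau q$. An edge inside $S$ contributes at most $2a_{ij}(X_i-X_j)^2/\tau$, because $\int\chi'^2=2$. By (1),

$$\int\mathbb E\|v^\theta\|_P^2\,d\theta\le\int\mathbb E\delta(v^\theta)^2d\theta\le\tau q+Ck\ell^2/\tau\le C\ell\sqrt{kq}.$$

Apply Cauchy–Schwarz in (7), then (4), then the arithmetic–geometric mean inequality:

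$$|\langle r+\Gamma u,s\rangle|\le C\beta\varepsilon\,\ell^{1/2}(kq)^{1/4}\le\sqrt q/\ell+C\ell^2\sqrt k\,\beta^2\varepsilon^2.$$

The term $\sqrt q/\ell$ cancels against (6). Finally, $E>1/(4\ell)$ implies

$$\sqrt k/\ell+|\langle\Sigma r,s\rangle|\le\sqrt k\,(1/\ell+E)\le20\ell\sqrt kE^2.$$

With (4), this proves (5). ∎

## B Full Proof of Theorem 3.1

Fix $\sigma\in(0,1/2]$ and put $r=\sigma N$. Run projected online gradient descent on $[r,N-r]^n$, starting at the center.

At the iterate $z$, draw $\theta$ uniformly from $[0,1)$. Draw independent $\xi_i$ with density $\cos^2(\pi t/2)$ on $[-1,1]$. Play $x=\lfloor z+r\xi+\theta\mathbf 1\rfloor$ and use the estimate

$$G_i=f_t(x)\,\frac{\pi\tan(\pi\xi_i/2)}{r}\,\mathbf 1\{\operatorname{dist}(z_i+\theta,\mathbb Z)\le r\}.$$

The expected loss is the convex function $F_t^r(z)=\mathbb EF_t(z+r\xi)$. Without the indicator, $G$ is the score-function estimate of $\nabla F_t^r(z)$. When the indicator vanishes, $x$ does not depend on $\xi_i$, so the omitted term has mean zero. Thus $G$ is unbiased, and

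$$\mathbb E\|G\|^2\le\pi^2n\min\{1,2r\}/r^2.$$

For a comparator $s$, let $z^*=(1-2\sigma)s+r\mathbf 1$. Then $z^*+r\xi=(1-2\sigma)s+2\sigma\cdot\frac N2(\mathbf 1+\xi)$. Convexity gives $F_t^r(z^*)\le f_t(s)+2\sigma$.

The point $z^*$ is within $N\sqrt n/2$ of the center. With the usual step size, the regret is therefore at most

$$2\sigma T+\frac\pi2\,n\sqrt T\,\min\big\{1/\sigma,\ \sqrt{2N/\sigma}\big\}.$$

Take $\sigma=\min\{(n^2/T)^{1/4},(n^2N/T)^{1/3}\}$. If this exceeds $1/2$, the claimed bound exceeds $T$ and holds trivially. ∎

## C Full Proof of Theorem 3.2

Set

$$b=\lceil(nN)^{2/3}\rceil\le n,\qquad\eta=N\sqrt{nb/T},\qquad\beta=L^{-1}\sqrt{T/(N\sqrt b)}.$$

We may assume that the claimed bound, with a large constant, is below $T$. Then $T\ge\max\{n^2,4\}$, and $L\eta n/b$ is at most a small constant.

### C.1 Two Information Budgets

Let the learner keep only a bit $Y_t\sim\mathrm{Bernoulli}(f_t(x_t))$. It then has finitely many deterministic policies. By the minimax theorem, it suffices to bound the Bayesian regret under every finitely supported prior on pairs of an adversary and a comparator $s$.

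Fix a round and condition on the past actions and bits. Put

$$g=\mathbb E[f_t\mid s],\qquad f=\mathbb Eg,\qquad p=\mathbb Es,\qquad v(x)=\operatorname{Var}g(x).$$

Both $g$ and $f$ satisfy Assumption 1. Drawing the action from a distribution $\pi$ incurs expected regret $\mathbb E_\pi f-\mathbb Eg(s)$. By Pinsker's inequality, playing $x$ reveals at least $2v(x)$ nats about $s$. Hence

$$\mathbb E\sum_tv_t(x_t)\le n\log(N+1)\le nL.\tag{8}$$

Define the even convex function $\rho$ by $\rho(0)=\rho'(0)=0$ and $\rho''(t)=1/(\operatorname{dist}(t,\mathbb Z)+\eta)$. Add constant coordinates $s_0=s_{n+1}=0$, and let

$$R(p)=\sum_{0\le i<j\le n+1}\rho(p_i-p_j).$$

Then $0\le R\le Cn^2N^2L$. Let $p'$ be the posterior mean after playing $x$, and put $J(x)=\mathbb ER(p')-R(p)\ge0$. Telescoping gives

$$\mathbb E\sum_tJ_t(x_t)\le Cn^2N^2L.\tag{9}$$

**Lemma C.1. (Near-Ties)** Suppose the coefficients $c_{ij}$ are supported on pairs with $\operatorname{dist}(p_i-p_j,\mathbb Z)+\eta\le\omega$. Then

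$$\Big|\operatorname{Cov}\Big(g(x),\sum_{i<j}c_{ij}(s_i-s_j)\Big)\Big|\le\|c\|_2\big(\eta+2\omega J(x)/\eta\big).$$

*Proof.* Consider one such pair. Let $\Delta$ be the change in $p_i-p_j$, let $a=\mathbb E|\Delta|$, and let $J_{ij}$ be the pair's contribution to $J(x)$. Since $\mathbb E\Delta=0$, Taylor's formula and Jensen's inequality give

$$J_{ij}\ge\mathbb E\frac{\Delta^2}{2(\omega+|\Delta|)}\ge\frac{a^2}{2(\omega+a)}.$$

So $a\le\sqrt{2\omega J_{ij}}+2J_{ij}$. Also $|\operatorname{Cov}(g(x),s_i-s_j)|=|\mathbb E(Y_t-\frac12)\Delta|\le a/2$.

Every pair contributes a nonnegative amount to $J$. Cauchy–Schwarz therefore bounds the left side by $\|c\|_2(\sqrt{\omega J/2}+J)$. Now use $\sqrt{\omega J}\le\eta+\omega J/\eta$ and $\omega\ge\eta$. ∎

### C.2 Blocks

Let $z_i=\min\{\lfloor p_i\rfloor,N-1\}$, $u=s-z$ and $\bar u=p-z\in[0,1]^n$. Relabel the coordinates so that $\bar u_1\ge\dots\ge\bar u_n$. Put $u_0=\bar u_0=1$ and $u_{n+1}=\bar u_{n+1}=0$.

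Identify a set $A\subseteq[n]$ with the action $z+\mathbf 1_A$. Let $F$ be the extension of $f$, and put

$$h=f-\min_{\mathcal X}f,\qquad\mathcal H=\int_0^1h(\bar u_\theta)\,d\theta=F(p)-\min_{\mathcal X}f.$$

**Lemma C.2. (Graded Partition)** The set $[n]$ can be split into consecutive nonempty blocks $B_1,\dots,B_M$ of size at most $b$, with $M\le CLn/b$, such that

$$\sum_k\omega_k\big(h(V_{k-1})+h(V_k)\big)\le6\mathcal H+4M\eta.$$

Here $V_k=B_1\cup\dots\cup B_k$ and $\omega_k=\eta+\max_{B_k}\bar u-\min_{B_k}\bar u$.

*Proof.* Start with $\lceil n/b\rceil$ consecutive windows of size at most $b$. Suppose a window's values span $[\alpha,\alpha+D]$. If $D\le\eta$, keep it whole.

Otherwise take the intervals $(\alpha+2^{-j-1}D,\ \alpha+2^{-j}D)$ for $1\le j\le\lceil\log_2(1/\eta)\rceil$, together with their reflections about $\alpha+D/2$. In each interval choose $\theta$ minimizing $h(\bar u_\theta)$, and cut the window there. Discard empty blocks.

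A whole window, or a block beyond an outermost cut, has $\omega_k\le2\eta$ and contributes at most $4\eta$. Any other block lies between cuts from neighboring intervals $I,I'$, whose lengths are within a factor of two. It contributes at most $3\int_{I\cup I'}h(\bar u_\theta)\,d\theta+2\eta$. The intervals are disjoint, and each is used at most twice. ∎

By our assumption on the parameters, $M\eta\le1$. Let $i_k$ be the first index of $B_k$, with $i_0=0$ and $i_{M+1}=n+1$. For $A\subseteq B_k$ define

$$g_k(A)=g(V_{k-1}\cup A)-\begin{cases}g(V_k),&i_k\in A,\\ g(V_{k-1}),&i_k\notin A.\end{cases}$$

Define $f_k$ in the same way from $f$. These functions are balanced, submodular and bounded by $1$ in absolute value.

Order the coordinates block by block, and within each block by decreasing $u$. The extension of $g$ is affine on the simplex of the unit cube given by this order. By convexity, that affine function is a global minorant. Evaluating it at $s$ and summing by parts gives

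$$g(s)\ge\sum_{k=1}^M\hat g_k(u|_{B_k})+\sum_{k=0}^M(u_{i_k}-u_{i_{k+1}})\,g(V_k).\tag{10}$$

The same expression with $f$ and $\bar u$ equals $F(p)$, because $p$ lies in the corresponding simplex.

### C.3 The Exploration Distribution

Apply Lemma 2.3 to $f_k$, with mean $(\bar u|_{B_k}-\min_{B_k}\bar u)/\omega_k$ and parameter $\beta\omega_k$. Call the resulting objects $X^k,Z^k,y_k$. For a function $\phi$ of the action, define finite measures by

$$\nu_k(\phi)=\mathbb E\int_{\min X^k}^{\max X^k}\big[\phi(V_{k-1}\cup X^k_\theta)+\phi(V_{k-1})+\phi(V_k)\big]d\theta,$$

$$\nu(\phi)=\sum_{k=1}^M\omega_k\nu_k(\phi)+\sum_{k=0}^M\lambda_k\phi(V_k),\qquad\lambda_k=\eta+\bar u_{i_k}-\bar u_{i_{k+1}}.$$

The coordinates of $X^k$ have means in $[0,1]$ and variances at most $1$. So $\nu_k(1)$ and $\nu(1)$ are at most $C\sqrt L$.

By the definition of $f_k$ and Lemma 2.3(a),

$$\omega_k\nu_k(h)\le\hat f_k(\bar u|_{B_k})+|B_k|/\beta+C\sqrt L\,\omega_k\big(h(V_{k-1})+h(V_k)\big).$$

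The formula for $F(p)$ gives $\sum_k\hat f_k(\bar u|_{B_k})\le\mathcal H$. With $\omega_0=\eta$, the difference $\lambda_k-\omega_k$ is the length of $\{\theta\in[0,1]:\bar u_\theta=V_k\}$. So Lemma C.2 yields

$$\nu(h)\le C\sqrt L\,(\mathcal H+M\eta+n/\beta).$$

Let $\pi$ be $\nu/(C\sqrt L)$ for a large enough $C$, with the remaining mass on a minimizer of $f$. Then

$$\mathbb E_\pi f\le F(p)+M\eta+n/\beta,\qquad\nu\le C\sqrt L\,\pi.\tag{11}$$

### C.4 One Round and Summation

The vector $u$ has integer entries in $[-N,N]$. Hence

$$\hat g_k(u|_{B_k})=\sum_{j=1-N}^Ng_k(\{i\in B_k:u_i\ge j\}).$$

Apply Lemma 2.3(b) to each of these $2N$ sets, with $d_k=g_k-f_k$. Their indicators sum to $u|_{B_k}+N\mathbf 1$. Both $y_k$ and $\mathbb E_X[\hat d_kZ^k]=\Sigma\,\mathbb E_X\nabla\hat d_k$ are orthogonal to $\mathbf 1$. So we may drop $N\mathbf 1$ and replace $Z^k$ by its projection $\tilde Z^k$ onto $\mathbf 1^\perp$.

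Now average (10) over $s$. We use $\mathbb E\int d_k(X^k_\theta)^2d\theta\le2\nu_k(v)$, together with $\hat f_k(\bar u|_{B_k})\le\langle y_k,\bar u|_{B_k}\rangle+|B_k|/\beta$ from Lemma 2.3(a). Since $NM\le T$, we obtain

$$F(p)-\mathbb Eg(s)\le\frac n\beta+\frac CT+CNL\beta\sqrt b\ \nu(v)+E_1+E_2,$$

where the covariances below are over $s$:

$$E_1=\sum_{k=1}^M\mathbb E_X\big|\operatorname{Cov}\big(\hat g_k(X^k),\langle\tilde Z^k,s|_{B_k}\rangle\big)\big|,\qquad E_2=\sum_{k=0}^M\big|\operatorname{Cov}\big(g(V_k),s_{i_k}-s_{i_{k+1}}\big)\big|.$$

For $E_2$, apply Lemma C.1 with $\omega=\lambda_k$. For $E_1$, write

$$\langle\tilde Z^k,s|_{B_k}\rangle=\frac1{|B_k|}\sum_{i<j\in B_k}(Z_i^k-Z_j^k)(s_i-s_j).$$

These coefficients have Euclidean norm at most $\|Z^k\|_\infty$. The event $\|Z^k\|_\infty>10\sqrt L$ contributes at most $CT^{-2}$. Off this event, expand $\hat g_k$ over thresholds and apply Lemma C.1 with $\omega=\omega_k$. Block $k$ then contributes at most $C\sqrt L\,(\eta\,\nu_k(1)+\omega_k\nu_k(J)/\eta)$.

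Combining these bounds with (11),

$$\mathbb E_\pi f-\mathbb Eg(s)\le C\Big(\frac n\beta+LM\eta+\frac1T\Big)+C\,\mathbb E_\pi\Big[NL^{3/2}\beta\sqrt b\ v+\frac L\eta J\Big].$$

Sum over the rounds and use (8) and (9). The Bayesian regret is at most

$$CL^2\Big(n\sqrt{NT}\,b^{1/4}+nN\sqrt{nT/b}\Big)\le CL^2n^{7/6}N^{2/3}\sqrt T.\qquad∎$$

## D Full Proof of Theorem 3.3

Set

$$J=2k^2m^2,\qquad W=\lceil C_1kL\rceil,\qquad b=\frac{6n}m,\qquad\tau=C_1\sqrt{bL},\qquad a=\min\Big\{\frac{c_1km^{3/2}}{\sqrt{LT}},\ \frac1{20nW}\Big\}.$$

Here $C_1$ is large, $c_1$ is small, and $C_0$ is large in terms of $C_1$. Write $[r]_m=\lfloor r/m\rfloor$ and $\Theta=\{-mW,\dots,mW\}$. The hypotheses give $2W\le N$ and $|\Theta|\le n$.

### D.1 The Losses

Before play, draw $n$ independent simple random walks on $\mathbb Z$, all started at $mW$. After each step, a walk ends with probability $1/J$. Let $e_i$ be the endpoint of walk $i$, and put $s_i=[e_i]_m$.

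Let $\mathcal G$ be the event that every walk stays within $mW/2$ of its start. The geometric tail and Hoeffding's maximal inequality give $\Pr(\mathcal G^c)\le e^{-10L}$.

At any time, an *active* coordinate $i$ has a public position $P_i$ and a hidden current step $\xi_i\in\{\pm1\}$. Initially all coordinates are active. To *advance* $i$, the adversary publishes $\xi_i$ and adds it to $P_i$. The next step of the walk becomes current. If there is none, $i$ becomes inactive.

Let $D_i$ be the remaining displacement $e_i-P_i-\xi_i$, clipped to $\Theta$. For $x\in\mathbb Z^n$ and $\theta\in\Theta$ define

$$u_i(\theta)=[P_i+1+\theta]_m-[P_i-1+\theta]_m,\qquad c_i(x,\theta)=\big|x_i-[P_i+\xi_i+\theta]_m\big|-\tfrac12u_i(\theta).$$

Thus $u_i(\theta)=1$ if $P_i+\theta\equiv0$ or $-1\pmod m$, and $u_i(\theta)=0$ otherwise. With sums over active $i$, the *visible* and *true* functions are

$$w(x)=\min_{\theta\in\Theta}\sum_ic_i(x,\theta),\qquad g(x)=\min_{(\theta_d)\in\Theta^\Theta}\Big\{\sum_ic_i(x,\theta_{D_i})+\tau\sum_{d=-mW}^{mW-1}|\theta_{d+1}-\theta_d|\Big\}.$$

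**Lemma D.1. (Validity)** The function $g$ is L♮-convex.

*Proof.* Encode $\theta$ by $z_j=[j+\theta]_m$ for $0\le j<m$. This is a bijection from $\Theta$ onto the integer vectors with

$$-W\le z_0\le\dots\le z_{m-1}\le\min\{z_0+1,W\}.$$

Each $[r+\theta]_m$ is one $z_j$ plus a constant. Since $\sum_jz_j=\theta$ and each $z_j$ is monotone in $\theta$, we have $|\theta-\theta'|=\sum_j|z_j-z'_j|$. So the objective and the constraints are sums of convex functions of single variables and of differences. Apply Lemma 2.1(3). ∎

Let $q=\lfloor N/(2W)\rfloor$, and let $\bar g,\bar w$ be the extensions given by the formula in Lemma 2.1(1). On $\mathcal G$, the comparator is $qs\in\mathcal X$ and the loss is

$$f_t(x)=\zeta_t+\zeta_t(1-\zeta_t)\,a\,\bar g(x/q),$$

where $\zeta_t$ is a fresh uniform variable on $[0,1]$. Off $\mathcal G$, all losses are zero and the comparator is arbitrary.

On $\mathcal G$ we have $-n/2\le g\le w\le5nW$ on $[0,4W]^n$, and this box contains $x/q$. So Assumption 1 holds.

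**Lemma D.2. (Noise)** Let $\alpha\in[-\frac12,\frac12]$ be random and independent of $\zeta$. Then $I\big(\alpha;\ \zeta+\alpha\zeta(1-\zeta)\big)\le24\operatorname{Var}\alpha$.

*Proof.* Given $\alpha$, the observation has density $((1+\alpha)^2-4\alpha y)^{-1/2}\in[2/3,2]$ on $[0,1]$. Its derivative in $\alpha$ is at most $4$ in absolute value, because $(1+\alpha-2y)^2\le(1+\alpha)^2-4\alpha y$. So the $\chi^2$ divergence between parameters $\alpha$ and $\alpha'$ is at most $24(\alpha-\alpha')^2$. Compare with $\alpha'=\mathbb E\alpha$. ∎

### D.2 The Rule for Advancing

Fix the learner's randomness. We first define an *ideal game*. It runs on all outcomes of the walks, and its observation replaces $a\bar g(x_t/q)$ by $a\bar w(x_t/q)$ clipped to $[-\frac12,\frac12]$.

Let $\mu$ be the posterior of the current steps given the public record, and let $\bar\mu$ be its mean. Put

$$\Phi(\mu)=4\,\mathrm{KL}(\mu\,\|\,\text{uniform})-\|\bar\mu\|^2.$$

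Subadditivity of entropy and Pinsker's inequality give $\Phi(\mu)\ge\|\bar\mu\|^2$.

To *refine*, choose a finite decomposition $\mu=\sum_j\lambda_j\mu_j$ that minimizes $\sum_j\lambda_j\Phi(\mu_j)$. One exists by Carathéodory's theorem and compactness, and it can be chosen measurably. Publish the label $j$ with probability $\lambda_j\mu_j(\xi)/\mu(\xi)$. The posterior becomes $\mu_j$.

**Lemma D.3. (Concentration)** After refining, $\mathbb E_\mu e^{\langle\gamma,\xi-\bar\mu\rangle}\le e^{\|\gamma\|^2}$ for every $\gamma$.

*Proof.* Take $\nu\ll\mu$ and write $\mu=t\nu+(1-t)\mu'$ for small $t>0$. This further split changes the average of $\Phi$ by

$$t\big(4\,\mathrm{KL}(\nu\|\mu)-\|\bar\nu-\bar\mu\|^2\big)+O(t^2).$$

By minimality, $\|\bar\nu-\bar\mu\|^2\le4\,\mathrm{KL}(\nu\|\mu)$. The Gibbs variational formula gives the claim. ∎

Before each round, the adversary runs this loop.

1. Refine.
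2. If some $|\bar\mu_i|>1/48$, advance the first such $i$ and return to step 1.
3. If more than $b$ active coordinates share a residue $P_i\bmod m$, advance a uniformly random one of them and return to step 1.

The loop terminates because the walks are finite. The real adversary applies the same rules to its own record, computing $\mu$ with the ideal likelihoods. These likelihoods are positive, so the rules are always defined.

Write $c_i(x,\theta)=\bar c_i+\gamma_i\xi_i$. The triangle inequality gives $\bar c_i\ge0$ and $|\gamma_i|\le u_i(\theta)/2$. After the loop, $\gamma=\gamma(x,\theta)$ has at most $2b$ nonzero entries.

Hence $w(x)$ is within $\max_\theta|\langle\gamma,\xi-\bar\mu\rangle|$ of a publicly known number that is at least $-b/48$. Lemma D.3 and a union bound over $\Theta$ give

$$\operatorname{Var}_\mu w(x)\le CbL,\qquad\mathbb E_\mu[w(x)_-]\le\frac b{48}+C\sqrt{bL}.\tag{12}$$

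By convexity, both bounds also hold for $\bar w$.

### D.3 Most Coordinates Stay Active

In the ideal game, let $A_1$ and $A_2$ count the advances made in steps 2 and 3. Their sum is at most the total length of the walks. That length has finite mean, which justifies optional stopping below.

We first track $\Phi$, which starts at zero and stays nonnegative.

- Refining does not increase its expectation.
- An observation increases its expectation by at most four times the information gained. By Lemma D.2 and (12), this is at most $Ca^2bL$.
- Advancing $i$ decreases its expectation by at least $\bar\mu_i^2$. Indeed, by the chain rule the expected KL term falls by the divergence of the $i$th marginal, which is at least $\bar\mu_i^2/2$. By Jensen's inequality the expectation of $\|\bar\mu\|^2$ falls by at most $\bar\mu_i^2$.

Therefore $\mathbb EA_1\le Ca^2bLT\le nJ/16$ when $c_1$ is small.

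For $A_2$, let $Q_i=P_i+\xi_i$ for active $i$, and $Q_i=e_i$ otherwise. Let $\Psi$ be the $m$-periodic function with $\Psi(r)=-r(m-r)$ for $0\le r\le m$. It satisfies

$$\tfrac12\big(\Psi(r+1)+\Psi(r-1)\big)-\Psi(r)=1-m\,\mathbf 1\{r\equiv0\}.$$

The potential $\sum_{i<j}\Psi(Q_i-Q_j)$ lies in $[-n^2m^2/8,\,0]$. Condition on the whole past, including the current steps. With probability $1-1/J$, an advance moves $Q_i$ by a fresh fair sign. So any advance raises the expected potential by at most $(1-1/J)n$.

In step 3, the crowded class has at most two residues of $Q$. A random member therefore shares its residue with at least $b/2-1$ others on average. The expected change is at most

$$(1-1/J)\big(n-m(b/2-1)\big)\le-(1-1/J)n.$$

It follows that $\mathbb EA_2\le\mathbb EA_1+nm^2/4$. Each advance ends a walk with probability $1/J$. The expected number of inactive coordinates is thus at most

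$$\mathbb E(A_1+A_2)/J\le n/4.\tag{13}$$

### D.4 The Real and Ideal Games Agree

The ideal game never reads a walk beyond its current step. By memorylessness, given its whole past, the $D_i$ of the active coordinates are independent with a common law. They are also independent of the next query.

Fix an integer point $x$. The increment $\Delta_i(\theta)=c_i(x,\theta+1)-c_i(x,\theta)$ has absolute value at most $2$. It vanishes unless $P_i+\theta\equiv0$ or $-2\pmod m$, so at most $2b$ increments are nonzero. By Hoeffding's inequality, with probability at least $1-e^{-12L}$,

$$\Big|\sum_i\big(\mathbf 1\{D_i>d\}-\Pr(D_i>d)\big)\Delta_i(\theta)\Big|\le\tau\quad\text{for all }d,\theta\in\Theta.\tag{14}$$

For any sequence $(\theta_d)$, we have

$$c_i(x,\theta_{D_i})=c_i(x,\theta_{-mW})+\sum_d\mathbf 1\{D_i>d\}\big(c_i(x,\theta_{d+1})-c_i(x,\theta_d)\big).$$

Sum over $i$ and replace each indicator by its mean. Under (14), this changes the total by at most $\tau\sum_d|\theta_{d+1}-\theta_d|$. Writing $D$ for a variable with the common law,

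$$\sum_ic_i(x,\theta_{D_i})+\tau\sum_d|\theta_{d+1}-\theta_d|\ \ge\ \sum_d\Pr(D=d)\sum_ic_i(x,\theta_d)\ \ge\ w(x).$$

Constant sequences give $g\le w$. Hence $g(x)=w(x)$ under (14).

Each query averages at most $n+1$ integer points. Couple the two games by using the same randomness. A union bound shows that, with probability at least $1-2e^{-10L}$, the event $\mathcal G$ holds and the games agree throughout.

### D.5 The Comparator's Loss

Take $\theta_d=d$ in the definition of $g(s)$. On $\mathcal G$ no clipping occurs and all the distance terms vanish, so

$$g(s)\le-\tfrac12\sum_iu_i(D_i)+2\tau mW.$$

The unclipped displacement has characteristic function $1/\big(1+(J-1)(1-\cos t)\big)$. For $|j|\le m/2$ we have $1-\cos(2\pi j/m)\ge8j^2/m^2$. So its nontrivial Fourier coefficients modulo $m$ sum to at most

$$\frac{\pi^2m^2}{24(J-1)}\le\frac12.$$

Every residue therefore has probability at least $1/(2m)$. Before clipping, $u_i(D_i)=1$ has conditional probability at least $1/m$.

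Combine this with (12), (13) and the coupling, and use $\mathbb E\zeta_t(1-\zeta_t)=1/6$. The expected regret in each round is at least

$$\frac a6\Big(\frac{3n}{8m}-\frac b{48}-2\tau mW-C\sqrt{bL}-CnWe^{-10L}\Big).$$

Here $b/48=n/(8m)$ and $\tau mW\le CC_1^2\,(n/m)\sqrt{k^2m^3L^3/n}$. For large $C_0$, the bracket is at least $n/(8m)$. The total regret is at least $aTn/(48m)$, which is the claimed bound. The comparator was drawn before play, so some realization of the walks attains this bound with a fixed comparator.

**The oblivious case.** For $m=2$ we have $b\ge n$, so step 3 is unnecessary. Replace step 2 by advancing all active coordinates after every $T_0=\lceil4T/J\rceil$ rounds. The losses no longer depend on the learner, and refining serves only the analysis.

Each coordinate advances at most $J/4$ times, so the bound $n/4$ in (13) still holds. The potential $\Phi$ restarts at zero in each phase, so $\mathbb E\|\bar\mu\|^2\le Ca^2nLT_0$. For small $c_1$ and large $C_0$, this gives $\mathbb E\|\bar\mu\|_1\le n/8$. Since $|\langle\gamma,\bar\mu\rangle|\le\|\bar\mu\|_1/2$ and $b/48=n/16$, the second bound in (12) holds on average. The rest of the proof is unchanged. ∎

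The proof used the query only as an average of at most $n+1$ values of $g$. It therefore applies to real queries. It also permits adding to this average a known term in $[0,2nW]$ that vanishes at the comparator.

## E Proof of Corollary 3.4

The upper bound follows from Theorems 3.1 and 3.2, Lemma 2.2 and $\mathcal R\le T$. When $N>\sqrt n$, the fourth term of $\mathcal B$ exceeds the fifth, so Theorem 3.2 is not needed.

For the lower bound, first suppose $n\le CL^4$. Fair random choices between the losses $x_1/N$ and $1-x_1/N$ give the standard oblivious bound $c\sqrt T$, which suffices. So assume $n\ge CL^4$ for a large $C$.

If $T<n^2$, put $k_*=m_*=1$. Otherwise put

$$k_*=\min\big\{N,\ \sqrt n,\ (T/n^2)^{1/4}\big\},\qquad m_*=\min\Big\{\frac n{k_*^2},\ \frac T{n^2k_*^4}\Big\}^{1/3}\ge1.$$

We claim that

$$\min\Big\{nk_*\sqrt{m_*T},\ \frac T{k_*m_*}\Big\}\ge\mathcal B.$$

For $T<n^2$, the left side is $T$. For $T\ge n^2$, its first entry is the smaller one. If $k_*=N$, that entry is the minimum of the third and fourth terms of $\mathcal B$. If $k_*=\min\{\sqrt n,(T/n^2)^{1/4}\}$, then $m_*=1$ and it is the minimum of the second and fifth terms.

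Suppose $N\ge C_0L$. Apply Theorem 3.3 with

$$k=\max\{1,\lfloor k_*/(CL^2)\rfloor\},\qquad m=\max\{2,\lfloor m_*/(CL)\rfloor\}.$$

Its hypotheses hold because $k_*\le N$ and $k_*^2m_*^3\le n$. Only powers of $L$ are lost. When $m_*=1$ we have $m=2$, so the adversary is oblivious.

Finally suppose $N<C_0L$. Use the construction with $k=1$ in dimension $n'=\lfloor n/(2W)\rfloor$, keeping the same $L$. Choose $m$ as above for dimension $n'$ and width $1$.

Represent each of the $n'$ coordinates by $2W$ bits, and ignore any unused coordinates. For a set $A$ of bits, let $x(A)_i$ be the largest index present for coordinate $i$, or $0$ if there is none. Then

$$x(A\cup A')=x(A)\vee x(A'),\qquad x(A\cap A')\le x(A)\wedge x(A').$$

The L♮-convex function $g$ is submodular on the integer lattice [16, Chapter 7] and is $1$-Lipschitz in $\ell_1$. So $g+\|\cdot\|_1$ is nondecreasing and submodular on nonnegative vectors. It follows that

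$$\tilde g(A)=g(x(A))+\|x(A)\|_1-|A|$$

is submodular. The added term is known, lies in $[0,2n'W]$, and vanishes at the unary encoding of $s$.

Use the extension of $\tilde g$ at $x/N$ in place of $\bar g(x/q)$, with $N$ times that encoding as the comparator. By the last paragraph of Appendix D, the regret is at least $(CL)^{-C}\mathcal B(n',1,T)$. This is within a power of $CL$ of $\mathcal B(n,N,T)$.

If in addition $N\ge\min\{\sqrt n,(T/n^2)^{1/4}\}$, then $\mathcal B\le\min\{T,\,C_0Ln\sqrt T\}$. In that case the oblivious choice $m=2$ suffices. ∎
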